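# The price of the discriminator in density estimation with GANs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known oracle inequalities for vanilla generative adversarial networks (GANs) charge the sum of the complexities of the generator and the discriminator. We show that the correct charge can be far smaller. Let the generators have metric entropy $\Gamma$, let the discriminator have $\eta\ge\Gamma$ trainable output weights, and take $n$ real and $n$ fake samples. We prove an oracle inequality in Jensen–Shannon (JS) divergence with stochastic term $\sqrt{\Gamma\eta}/n+(\eta/n)^4$, in place of $(\Gamma+\eta)/n$. With $m\ge 2n$ fake samples the term is $\Gamma/n+\sqrt{\Gamma\eta/(nm)}+(\eta/n)^2$, up to logarithms. Every term is necessary. The generators may be arbitrary measurable maps, and both classes may be misspecified. As a consequence, a GAN with a generic spline discriminator benefits from low-dimensional structure that only the generator knows about.

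**Keywords and phrases:** generative model, oracle inequality, Jensen–Shannon risk, Wilks phenomenon, likelihood-free estimation.

## 1. Introduction

A vanilla GAN [Goodfellow et al., 2014] scores a generator by training a classifier to tell its output from the data. It returns the generator on which the classifier does worst. The classifier overfits, and the usual finite-sample analyses count all of this overfitting as error [Arora et al., 2017, Zhang et al., 2018, Biau et al., 2020, Liang, 2021].

The sharpest such result in JS divergence is due to Belomestny et al. [2021], with journal version Puchkin et al. [2024]. Its stochastic term is $(\Gamma+\eta\log n)/n$, where $\Gamma$ is the entropy of the generators and $\eta$ is the number of discriminator parameters. In that bound a rich discriminator sets the rate, however simple the generators are.

We show that the generator can be learned much more accurately than the discriminator can be trained. For the cross-entropy loss, all good generators are overfitted by almost the same amount, and a common shift does not move a minimizer. We determine the size of what is left after this cancellation.

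**Model.** Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a measurable space $\mathsf X$. Let $Y_1,\dots,Y_m$, with $m\ge n\ge2$, be i.i.d. latent variables independent of the data. Let $\mathcal G$ be a family of measurable maps into $\mathsf X$, and write $P_g$ for the law of $g(Y_1)$. The estimator is
$$
\hat g\in\arg\min_{g\in\mathcal G}\max_{D\in\mathcal D}\Big\{\frac1{2n}\sum_{i=1}^n\log D(X_i)+\frac1{2m}\sum_{j=1}^m\log\big(1-D(g(Y_j))\big)\Big\}.\tag{1}
$$
Let $L(g,D)$ be the expectation of the expression in braces. We use the approximation errors of Belomestny et al. [2021]:
$$
\Delta_{\mathcal G}=\inf_{g\in\mathcal G}\mathrm{JS}(P_g,P),\qquad
\Delta_{\mathcal D}=\sup_{g\in\mathcal G}\Big\{\mathrm{JS}(P_g,P)-\log2-\sup_{D\in\mathcal D}L(g,D)\Big\}.
$$
Put $\Delta=\Delta_{\mathcal G}+\Delta_{\mathcal D}$.

**Contributions.**

- For $m=n$ and logits in an $\eta$-dimensional linear space, we prove an asymptotically sharp oracle inequality with stochastic term $\Gamma/n+\sqrt{\Gamma\eta}/n+(\eta/n)^4$ (Theorem 1). It holds for $\eta$ up to order $n/\log n$. A second version allows trained hidden layers.
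- For every $m\ge n$ we obtain $\Gamma/n+\sqrt{\Gamma\eta/(nm)}+(\eta\log n/n)^2$ (Theorem 2).
- Consider $\beta$-smooth densities in dimension $d$, generators of effective dimension $d_*\le d$, and a spline discriminator. The additive bound gives $n^{-2\beta/(2\beta+d)}$ at best. We replace $d$ by $(d+d_*)/2$ when $m=n$ and $\beta\ge d/3$. We replace it by $d_*$ when $m\ge n^2$ and $\beta>d-d_*$ (Theorem 3).
- We prove matching lower bounds (Theorem 4). In particular, doubling the number of fake samples can make a GAN worse by a power of $n$.

**Notations.** We write $\mu f=\int f\,d\mu$ and $\|f\|^2=Pf^2$. The norm $\|f\|_\infty$ is the supremum over $\mathsf X$, and $|\cdot|$ is the Euclidean norm. Powers of vectors are coordinatewise. For a linear space $\mathcal F$ of functions, $\mathcal F_B=\{f\in\mathcal F:\|f\|_\infty\le B\}$. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on the numbers $B$ and $K$ below.

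## 2. Assumptions

Write $D_f=1/(1+e^{-2f})$, and call $f$ the logit of $D_f$.

**Assumption AD.** There are $B,K\ge1$ and an $\eta$-dimensional space $\mathcal F$ of bounded measurable functions such that $\mathcal D=\{D_f:f\in\mathcal F_B\}$. For some set $\mathsf X_0$ of at most $n^K$ points and all $f\in\mathcal F$,
$$
\|f\|_\infty^2\le K\eta\|f\|^2,\qquad \|f\|_\infty\le K\max_{x\in\mathsf X_0}|f(x)|.\tag{2}
$$

The bound $B$ keeps the discriminators away from $0$ and $1$, as in earlier work. The first inequality in (2) is a bounded leverage condition. Both inequalities hold for histograms, splines on regular grids and trigonometric polynomials if $P$ has a density bounded below on $[0,1]^d$.

To include trained hidden layers, we let the feature space depend on a parameter.

**Assumption AD′.** There are at most $e^{\Gamma'}$ spaces $\mathcal F^w$, each of dimension $\eta$ and satisfying (2). The class of logits contains $\bigcup_w\mathcal F^w_B$, and every logit is within $1/n$ of this union in $\|\cdot\|_\infty$.

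**Assumption AG.** There is $\mathcal G_0\subseteq\mathcal G$ with $|\mathcal G_0|\le e^\Gamma$ and the following property. For each $g\in\mathcal G$ there is $g_0\in\mathcal G_0$ with $|f(g(y))-f(g_0(y))|\le1/n$ for all $y$ and all logits $f$.

**Remark 1.** For finite $\mathcal G$ one can take $\Gamma=\log|\mathcal G|$. For Hölder discriminators and generators with covering numbers of order $\varepsilon^{-\gamma}$, as in Belomestny et al. [2021], one can take $\Gamma$ of order $\gamma\log n$. We do not need the generators to be invertible or the laws $P_g$ to have densities.

The last assumption is used only in Theorem 3.

**Assumption Ap.** $\mathsf X=[0,1]^d$. The laws $P$ and $P_g$, $g\in\mathcal G$, have densities in the Hölder ball $\mathcal H^\beta(\mathsf X,H)$ that are bounded below by $1/H$, where $H>1$.

## 3. Main results

**Theorem 1.** *Let $m=n$ and $\eta\log n\le cn$. Assume AG, and let $\delta\in(0,1)$.*

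*(a) Assume AD. Put $t=\Gamma+\log(n/\delta)$ and*
$$
R_n=\frac tn+\frac{\sqrt{t\eta}}n+\Big(\frac\eta n\Big)^4.
$$
*With probability at least $1-\delta$,*
$$
\mathrm{JS}(P_{\hat g},P)-\Delta\lesssim\Delta\sqrt{\frac{\eta\log n}n}+\sqrt{\Delta R_n}+R_n.\tag{3}
$$

*(b) Under AD′ the same holds with $t=\Gamma+\Gamma'+\log(n/\delta)$ and with $(\eta/n)^2$ in place of $(\eta/n)^4$.*

The closest result is Theorem 1 of Belomestny et al. [2021]. It bounds the left side of (3) by $\sqrt{\Delta R}+R$ with $R=(t+\eta\log n)/n$. Under AD, our bound is never larger in order. If $\Delta=0$, $t\asymp\log n$ and $\eta\le n^{6/7}$, it replaces $\eta\log n/n$ by $\sqrt{\eta\log n}/n$.

**Theorem 2.** *Let $m\ge n$ and $\eta\log n\le cn$. Assume AD and AG. Put $t=\Gamma+\log(n/\delta)$ and*
$$
R_{n,m}=\frac tn+\sqrt{\frac{t\eta}{nm}}+\Big(\frac{\eta\log n}n\Big)^2.
$$
*With probability at least $1-\delta$, we have $\mathrm{JS}(P_{\hat g},P)\lesssim\Delta+R_{n,m}$.*

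Thus, with enough fake samples, up to $\sqrt{nt}/\log n$ discriminator parameters have no effect on the rate.

**Theorem 3.** *Assume Ap. Suppose that $\mathcal G$ has an $n^{-3}$-net in the uniform norm with at most $e^\Gamma$ elements, where $\log n\le\Gamma\le n^{d/(2\beta+d)}$. Let $\mathcal F$ be the tensor-product splines of degree $\lceil\beta\rceil$ on a regular grid, and let $B=1+\log H$. For large $n$, each of the following holds with probability at least $1-1/n$, with constants depending on $\beta,d,H$.*

*(a) If $m=n$, $\beta\ge d/3$ and $\eta\asymp(n^2/\Gamma)^{d/(4\beta+d)}$, then*
$$
\mathrm{JS}(P_{\hat g},P)\lesssim\Delta_{\mathcal G}+\big(\sqrt\Gamma/n\big)^{4\beta/(4\beta+d)}.
$$

*(b) If $m\ge n^2$ and $\eta\asymp(n/\log n)^{d/(\beta+d)}$, then*
$$
\mathrm{JS}(P_{\hat g},P)\lesssim\Delta_{\mathcal G}+\Gamma/n+(\log n/n)^{2\beta/(\beta+d)}.
$$

As $\Gamma$ runs through its range, the rate in (a) moves from Ingster's testing rate $n^{-4\beta/(4\beta+d)}$, up to a logarithm, to the estimation rate $n^{-2\beta/(2\beta+d)}$.

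Suppose that the generators can be chosen so that $\Delta_{\mathcal G}\lesssim\Gamma^{-2\beta/d_*}$ for some $d_*\le d$. Optimizing over $\Gamma$ gives
$$
n^{-\frac{2\beta}{2\beta+(d+d_*)/2}}\ \text{ in case (a)},\qquad n^{-\frac{2\beta}{2\beta+d_*}}\ \text{ in case (b) if }\beta>d-d_*.\tag{4}
$$

For an example, take the model of Belomestny et al. [2021] with $\beta\ge1$ and a uniform latent law on the cube. Suppose each coordinate of the true generator depends on at most $d_*$ latent coordinates. Let $\mathcal G$ be a $C^1$-net of mesh $\varepsilon$ in the class of such generators. It has $\Gamma\lesssim\varepsilon^{-d_*/\beta}$, and the change-of-variables formula gives $\Delta_{\mathcal G}\lesssim\varepsilon^2$. The second rate in (4) is the usual minimax rate in dimension $d_*$. It is attained although the discriminator uses none of this structure.

We turn to lower bounds. A *likelihood-free rule* selects the index of a generator using only the values $X_i$ and $g(Y_j)$, $g\in\mathcal G$. The estimator (1), with ties broken by index, is such a rule.

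**Theorem 4.** *Let $\eta\le cn$ be even and let $\log16\le\Gamma\le\eta/32$. In each statement below, the example has $\Delta=0$, $B=1$ and $K=2$, and the inequality holds with probability at least $1/4$.*

*(a) For every likelihood-free rule $\tilde g$ there is an example satisfying AD and AG in which*
$$
\mathrm{JS}(P_{\tilde g},P)\gtrsim\Gamma/n+\sqrt{\Gamma\eta/(nm)}.
$$

*(b) There is an example satisfying AD, with $|\mathcal G|\le16$, in which the estimator (1) has*
$$
\mathrm{JS}(P_{\hat g},P)\gtrsim(\eta/n)^4\ \text{ if }m=n,\qquad\mathrm{JS}(P_{\hat g},P)\gtrsim(\eta/n)^2\ \text{ if }m\ge2n.
$$

*(c) Let $m=n$ and $\log16\le\Gamma'\le n$. For every likelihood-free rule there is an example satisfying AD′, with $|\mathcal G|=2$, in which $\mathrm{JS}(P_{\tilde g},P)\gtrsim(\Gamma'+\sqrt{\Gamma'\eta})/n$.*

Hence, for $\log n\le\Gamma\le\eta/32$, Theorem 1(a) gives the worst-case error of the balanced vanilla GAN up to constants. No likelihood-free rule does better when $\eta^7\le n^6\Gamma$. For $m\ge2n$, Theorem 2 is exact except for the factor $\log^2n$ in its last term. We do not determine the exact error for $n<m<2n$.

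Part (c) with $\eta=2$ shows that some linear structure is needed. For general discriminator classes, the additive bound cannot be improved beyond logarithms by any likelihood-free rule.

Several earlier ideas are close to ours.

- Kaji et al. [2023] point out that the curvature of the trained loss matters and its level does not. They prove asymptotic normality for a fixed parametric generator under a high-level condition of this kind. A related cancellation underlies the theory of estimation with many moment conditions [Newey and Windmeijer, 2009].
- The first-order invariance of the overfitting is the Wilks phenomenon; see Portnoy [1988] for growing dimension. Boucheron and Massart [2011] proved that the excess empirical risk concentrates around its mean, and Step 1 of Appendix A.1 is a version of their argument. Our main task is to compare these means across generators, up to order $(\eta/n)^4$ and under misspecification.
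- For two simulators, the separation rate $\sqrt{\eta/(nm)}$ is due to Gerber and Polyanskiy [2022], who attain it with a purpose-built quadratic statistic. Gerber et al. [2023] treat high confidence, and Kumar et al. [2026] include an extension to several hypotheses. Parts (a) and (c) of Theorem 4 adapt the constructions of this literature, which go back to Ingster [1987].

## 4. Proofs of the main results

Put $A=\log\cosh$. Then $\log(2D_f)=f-A(f)$ and $\log(2-2D_f)=-f-A(f)$. We have $0\le A''\le1$, and $A(x)\ge cx^2$ for $|x|\le2B$. The convex conjugate of $A$ is $A^*(x)=x^2/2+x^4/12+x^6/30+\cdots$ on $[-1,1]$.

For a law $Q$ put $M=(P+Q)/2$, $r=d(P-Q)/d(P+Q)$, and
$$
\Lambda_Q(f)=M\big(rf-A(f)\big),\qquad J(Q)=\mathrm{JS}(Q,P)=MA^*(r),\qquad J_{\mathcal F}(Q)=\max_{f\in\mathcal F_B}\Lambda_Q(f).
$$
Thus $\Delta_{\mathcal D}=\sup_g(J-J_{\mathcal F})(P_g)$. Let $f_Q$ maximize $\Lambda_Q$ on $\mathcal F_B$. Since $A^*(r)\ge r^2/2$ and $\Lambda_Q(f_Q)\ge0$,
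$$
Mr^2\le2J(Q),\qquad Mf_Q^2\lesssim J(Q).\tag{5}
$$

Let $P_n$ be the empirical measure of the data and $Q_m$ that of an independent sample from $Q$. Define
$$
S_Q(f)=(P_n-Q_m)f-(P_n+Q_m)A(f),\qquad V(Q)=\tfrac12\max_{f\in\mathcal F_B}S_Q(f).
$$
The estimator (1) minimizes $V(P_g)$, computed from the sample $g(Y_j)$.

Finally, put $h=2K\eta/n$ and $\lambda=C_0\sqrt{h\log n}$, where $C_0$ is a large constant depending on $K$. The condition $\eta\log n\le cn$ makes $\lambda$ smaller than any prescribed constant.

**Proof of Theorem 1.** The proof rests on the following proposition, proved in Appendix A.1.

**Proposition 1.** *Assume AD, $m=n$ and $\eta\log n\le cn$. There is a number $b=\eta/(4n)+O(h^2)$, not depending on $Q$, with the following property. For every $Q$ and $t\ge\log n$, with probability at least $1-e^{-t}$,*
$$
J_{\mathcal F}(Q)-C\mathcal E(J(Q))\le V(Q)-b\le J(Q)+C\mathcal E(J(Q)),
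$$
*where $\mathcal E(x)=\lambda x+\sqrt{xR_n}+R_n$.*

*Step 1.* Choose $\bar g$ with $J(P_{\bar g})\le\Delta_{\mathcal G}+1/n$. With probability at least $1-\delta$, Proposition 1 holds for all generators in $\mathcal G_0\cup\{\bar g\}$.

Let $g_0\in\mathcal G_0$ approximate $\hat g$. Passing from $\hat g$ to $g_0$ changes $V$ and $J_{\mathcal F}$ by at most $1/n$. Hence $V(P_{g_0})\le V(P_{\bar g})+1/n$. The number $b$ cancels. With $x=J(P_{g_0})$ we get
$$
x\le J_{\mathcal F}(P_{g_0})+\Delta_{\mathcal D}\le\Delta+C\mathcal E(x)+C\mathcal E(\Delta).\tag{6}
$$
Since $\lambda$ is small, this gives $x\lesssim\Delta+R_n$, and so $\mathcal E(x)\lesssim\mathcal E(\Delta)$. Also $J(P_{\hat g})\le J_{\mathcal F}(P_{g_0})+\Delta_{\mathcal D}+1/n$. The second inequality in (6) now proves (a).

*Step 2.* For (b), include all spaces $\mathcal F^w$ in the union bound. Their constants $b$ all equal $\eta/(4n)+O(h^2)$. Up to $O(1/n)$, the empirical and population values of the game are the maxima over $w$ of the corresponding values for $\mathcal F^w$. They therefore satisfy the inequalities of Proposition 1 with $b=\eta/(4n)$ and the enlarged $R_n$. Repeat Step 1. ∎

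**Proof of Theorem 2.** The next proposition is proved in Appendix A.2.

**Proposition 2.** *Assume AD, $m\ge n$, $\eta\log n\le cn$ and $t\ge\log n$. There is a function $b(X)$ of the real sample, not depending on $Q$, such that for every $Q$, with probability at least $1-e^{-t}$,*
$$
\tfrac12J_{\mathcal F}(Q)-\tfrac14J(Q)-CR_{n,m}\le V(Q)-b(X)\le C\big(J(Q)+R_{n,m}\big).
$$

Take $\bar g$, $g_0$ and $x$ as above. The same union bound gives $\frac12(x-\Delta_{\mathcal D})-\frac14x\lesssim\Delta_{\mathcal G}+R_{n,m}$. Hence $J(P_{\hat g})\le x+\Delta_{\mathcal D}+1/n\lesssim\Delta+R_{n,m}$. ∎

**Proof of Theorem 3.** Let the grid have $k$ cells per axis, so that $\eta\asymp k^d$. Equivalence of norms on polynomials of fixed degree, applied in each cell, gives (2). It also shows that the elements of $\mathcal F_B$ are $Ck$-Lipschitz, which gives AG.

The optimal logit $f_g=\frac12\log(dP/dP_g)$ is bounded by $\log H$ and has bounded $\mathcal H^\beta$-norm. So some $f\in\mathcal F$ has $\|f-f_g\|_\infty\le Ck^{-\beta}$ [Schumaker, 2007, Chapter 12]. For large $n$ this $f$ lies in $\mathcal F_B$. Since $A''\le1$, we get $\Delta_{\mathcal D}\lesssim\eta^{-2\beta/d}$.

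Take $\delta=1/n$, so that $t\le3\Gamma$. In case (a) we have $\Gamma\lesssim\eta$, and $\beta\ge d/3$ gives $\eta\lesssim n^{6/7}$. Hence $R_n\lesssim\sqrt{\Gamma\eta}/n\asymp\eta^{-2\beta/d}$. In case (b), $R_{n,m}\lesssim\Gamma/n+\eta^{-2\beta/d}$. Apply Theorems 1 and 2. ∎

**Proof of Theorem 4.** Let $\mathcal F$ be the step functions on $\eta$ equal bins of $[0,1]$. Group the bins into $k=\eta/2$ cells of two bins each. Let $\chi_l$ equal $1$ and $-1$ on the two bins of cell $l$, and $0$ elsewhere. For $\omega\in\{\pm1\}^k$ and $\epsilon\le1/2$, put $p_\omega=1+\epsilon\sum_l\omega_l\chi_l$.

*Step 1: part (a).* Let $N_0=\lfloor e^\Gamma\rfloor$. Draw $\omega^1,\dots,\omega^{N_0}$ and an index $a^*$ independently and uniformly. Let $Y_1$ be uniform on $[0,1]^{N_0}$, and let $g_a$ apply the quantile function of $p_{\omega^a}$ to coordinate $a$. Put $P=P_{g_{a^*}}$. Then AD holds and $\Delta=0$.

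Compare the law of the observations given $a^*=a$ with the product of the marginal laws of the $N_0+1$ samples. This product does not depend on $a$. The Kullback–Leibler divergence between them is the mutual information $I$ between two samples, of sizes $n$ and $m$, drawn from one random $p_\omega$. By data processing, $I\le n\epsilon^2$.

For a second bound, condition on the cells that contain the observations. These are independent of $\omega$. Let $n_l,m_l$ be the counts in cell $l$, and let $\mu_l,\mu_l'$ be the posterior means of $\omega_l$ given each of the two samples. Pinsker's inequality gives $\mathbb E\mu_l^2\le2n_l\epsilon^2$ and $\mathbb E\mu_l'^2\le2m_l\epsilon^2$.

Within cell $l$, the joint law has density $1+\mu_l\mu_l'$ with respect to the product of its marginals. Its $\chi^2$-divergence is therefore at most $4n_lm_l\epsilon^4$. Summing over cells and averaging over the counts gives $I\le4nm\epsilon^4/k$.

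Take $\epsilon^2=c\max\{\Gamma/n,\sqrt{\Gamma\eta/(nm)}\}$. Then $I\le\frac14\log N_0$. By Fano's inequality, any rule misses $a^*$ with probability at least $1/2$. Except with probability $N_0e^{-k/8}\le1/4$, every other $\omega^a$ differs from $\omega^{a^*}$ in at least $k/4$ coordinates. In that case a miss costs at least $\epsilon^2/8$ by (5). Some realization of the prior is the required example.

*Step 2: part (b).* Put $\varkappa=\eta/n$. Let $s_0=\varkappa^2$ if $m=n$, and $s_0=\varkappa$ if $m\ge2n$. By (a) with $\Gamma=\log16$, we may assume that
$$
s_0^2\ge C_1\big(1/n+\sqrt{\eta/(nm)}\big)\tag{7}
$$
for a large constant $C_1$. For $|s|\le1/10$, let $Q^s$ have density $1/2+s$ on $[0,1/2]$ and $3/2-s$ on $(1/2,1]$. Put $P=Q^0$, and use quantile functions as generators.

We have $V(Q^s)=\frac12\sum_{\rm bins}w(a,b)$, where $a$ and $b$ are the real and fake frequencies of a bin and
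$$
w(a,b)=\max_{|f|\le1}\{(a-b)f-(a+b)A(f)\}.
$$
The maximizer is $\frac12\log(a/b)$ clipped to $[-1,1]$. Hence $\partial_aw$ and $\partial_bw$ are bounded Lipschitz functions of $\log(a/b)$ that vanish at $a=b$. Without clipping, $\partial_bw=\log\frac{2b}{a+b}$.

Consider a bin with real and fake probabilities $p$ and $q$. Differentiating the binomial law gives
$$
\partial_q\mathbb Ew=\mathbb E\,\partial_bw(a,\tilde b).
$$
Here $m\tilde b$ is the sum of a $\mathrm{Bin}(m-1,q)$ variable and an independent uniform variable on $[0,1]$. Put $x_1=\tilde b/q-1$, $x_2=(a+\tilde b)/(p+q)-1$ and $\phi(x)=x-x^2/2+x^3/3-x^4/4$. Since $\mathbb E|x_i|^5\lesssim\varkappa^{5/2}$,
$$
\partial_q\mathbb Ew=\log\frac{2q}{p+q}+\mathbb E\phi(x_1)-\mathbb E\phi(x_2)+O(\varkappa^{5/2}).
$$

Let $m=n$. Put $\mu=nq$ for $x_1$ and $\mu=n(p+q)$ for $x_2$. Up to $O(\varkappa^3+1/n)$, the first four moments of $x_i$ are
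$$
\frac1{2\mu},\qquad\frac1\mu+\frac1{3\mu^2},\qquad\frac5{2\mu^2},\qquad\frac3{\mu^2}.
$$
So $\mathbb E\phi(x_i)=-1/(12\mu^2)$ to the same accuracy. Using (7) and $q/p=1+O(s)$, we get
$$
\partial_q\mathbb Ew=-\frac1{16(np)^2}+O(|s|+\varkappa^{5/2}).
$$

Let $m\ge2n$. The first two moments give $\mathbb E\phi(x_1)=O(\varkappa^{3/2})$ and
$$
\mathbb E\phi(x_2)=-\frac{p(1/n-1/m)}{2(p+q)^2}+O(\varkappa^{3/2}).
$$
Summing over the bins, we obtain
$$
\frac d{ds}\mathbb EV(Q^s)=\begin{cases}-\varkappa^2/18+O(|s|+\varkappa^{5/2}),&m=n,\\ (1-n/m)\varkappa/24+O(|s|+\varkappa^{3/2}),&m\ge2n.\end{cases}
$$
Take $s=c_1s_0$ in the first case and $s=-c_1s_0$ in the second, with $c_1$ small. Then $G=V(Q^s)-V(Q^0)$ satisfies $\mathbb EG\le-cs_0^2$.

Resampling one observation changes at most two bins of each histogram. By the stated properties of $\partial_bw$, resampling one $Y_j$ changes $G$ by $O(\varkappa/m^2)$ in mean square. When one $X_i$ is resampled, the two criteria have the same real frequencies. So only differences of $\partial_aw$ between the two fake frequencies enter, and the change is $O((\eta/m+s^2)/n^2)$ in mean square.

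The Efron–Stein inequality gives $\operatorname{Var}G\lesssim\eta/(nm)+s_0^2/n$. By (7) and Chebyshev's inequality, $G<0$ with probability at least $3/4$. The GAN then prefers $Q^s$ to $P$, and $J(Q^s)\gtrsim s_0^2$.

*Step 3: part (c).* Let $N_0=\lfloor e^{\Gamma'}\rfloor$ and $\mathsf X=[0,1]^{N_0}$. Let $\mathcal F^w$ be the step functions of coordinate $w$. The two generators use independent latent coordinates. One produces the uniform law and the other the density $p_\omega(x_w)$, with $(w,\omega)$ drawn uniformly. The law $P$ is one of these two.

In either case at most $2n$ observations are non-uniform. The second-moment calculation bounds the $\chi^2$-divergence from the all-uniform law by
$$
N_0^{-1}\,\mathbb E\exp\big(2n\epsilon^2\langle\omega,\omega'\rangle/k\big)\le N_0^{-1}\exp\big(\min\{2n\epsilon^2,\,2n^2\epsilon^4/k\}\big),
$$
where $\omega'$ is an independent copy of $\omega$. For $\epsilon^2=c\max\{\Gamma',\sqrt{\Gamma'\eta}\}/n$ this is at most $1/4$. The two cases are then within $1/2$ in total variation. So any rule errs in one of them with probability at least $1/4$, and an error costs at least $c\epsilon^2$. ∎

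## Appendix A: Technical results

Throughout, $J=J(Q)$ and $t\ge\log n$. "With high probability" means with probability at least $1-Ce^{-t}$. Replacing $t$ by a constant multiple changes only the constants in our bounds, so this can always be improved to $1-e^{-3t}$.

We use four known inequalities. Let $Z_1,\dots,Z_k$ be i.i.d. with law $\mu$ and empirical measure $\mu_k$. Suprema run over a separable class of functions bounded by $U$.

- **(T1)** [Talagrand, 1996, Theorem 1.4] Let $F=\sup_f\sum_if(Z_i)$ and $v=\mathbb E\sup_f\sum_if(Z_i)^2$. With high probability, $|F-\mathbb EF|\lesssim\sqrt{vt}+Ut$. The functions need not be centered.
- **(T2)** [Bousquet, 2002] Let $F=\sup_f(\mu-\mu_k)f$. With high probability, $F\le2\mathbb EF+C\sqrt{t\sup_f\mu f^2/k}+CUt/k$.
- **(T3)** [Tropp, 2012, Theorem 1.1] Suppose $\|f\|_\infty^2\le L\mu f^2$ on $\mathcal F$. Then $\mu_kf^2\ge(1-\epsilon)\mu f^2$ for all $f\in\mathcal F$, except with probability $\eta e^{-\epsilon^2k/(2L)}$.
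- **(T4)** [Boucheron et al., 2003, Theorem 5] Let $F\ge0$ be a function of the sample, and let $F^{(i)}$ be its value after resampling $Z_i$. Suppose $\sum_i\mathbb E[(F-F^{(i)})_+^2\mid Z_1,\dots,Z_k]\le aF$. Then $F\le2\mathbb EF+Cat$ with high probability.

### A.1. Proof of Proposition 1

Put $N=2n$. Let $(Z_i,\sigma_i)$, $i\le N$, be i.i.d., where $\sigma_i$ is a fair sign and $Z_i$ has law $P$ if $\sigma_i=1$ and law $Q$ otherwise. Then $Z_i\sim M$ and $\mathbb E[\sigma_i\mid Z_i]=r(Z_i)=:r_i$. Define
$$
S(f)=\sum_{i=1}^N\big\{\sigma_if(Z_i)-A(f(Z_i))\big\},\qquad W=\max_{f\in\mathcal F_B}S(f).
$$
Note that $W\ge0$ and that $S(f)\le N\log2$ for every function $f$.

Given $\sum_i\sigma_i=0$, the variable $W/N$ has the law of $V(Q)$. This event has probability at least $1/(2\sqrt n)\ge e^{-2t}$. It therefore suffices to prove the proposition for $W/N$, with high probability.

*Step 1: fluctuations.* Let $\rho^2=L(J+(\eta+t)/N)$ for a large constant $L$, and let $\mathcal B=\{f\in\mathcal F_B:Mf^2\le\rho^2\}$. Symmetrization and contraction give
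$$
\mathbb E\sup_{\mathcal B}|S-\mathbb ES|\lesssim\rho\sqrt{N\eta},\qquad\mathbb E\sup_{\mathcal B}\sum_if(Z_i)^2\lesssim N\rho^2.
$$
By (T1), $\sup_{\mathcal B}(S-\mathbb ES)\le CN\rho^2/\sqrt L$ with high probability.

If $f\in\mathcal F_B$ and $Mf^2=\rho^2$, then $\mathbb ES(f)\le N(\rho\sqrt{2J}-c\rho^2)$. So for large $L$, with high probability $S$ is negative at all such $f$. Since $S$ is concave and $S(0)=0$, it follows that $W=\sup_{\mathcal B}S$. The expectations of these two variables differ by $O(Ne^{-t})=O(1)$. Applying (T1) to $\sup_{\mathcal B}S$, we get with high probability
$$
|W-\mathbb EW|\lesssim\sqrt{t(NJ+\eta)}+t.\tag{8}
$$

*Step 2: conditioning on the pooled sample.* Since $M\ge P/2$, (2) and (T3) show that the event
$$
\Omega=\Big\{\|f\|_\infty^2\le h\sum_if(Z_i)^2\ \text{ for all }f\in\mathcal F\Big\}
$$
has probability at least $1-n^{-2}$. In Steps 2–4 we fix $(Z_i)$ in $\Omega$, and $\mathbb E$ is the expectation over the labels.

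Identify $\mathcal F$ with a subspace of $\mathbb R^N$ by evaluation at the $Z_i$, and let $\Pi$ be the orthogonal projection onto it. Then $\operatorname{tr}\Pi=\eta$ and $\Pi_{ii}\le h$. Put
$$
\xi=\sigma-r,\qquad v=\Pi\xi,\qquad y=v^3-\mathbb Ev^3,\qquad s=\Pi y,\qquad z=y-s,
$$
$$
T=\tfrac12|v|^2+\tfrac1{12}\sum_iv_i^4-\tfrac1{45}\sum_iv_i^6+\tfrac1{18}|s|^2.\tag{9}
$$
All five vectors are centered. By Lemma 1, in every fixed $L_p$ we have $v_i=O(h^{1/2})$ and $y_i,s_i,z_i=O(h^{3/2})$. Also $\mathbb Ev_i^3=O(h^2)$.

We bound $W$ from below with an explicit discriminator and from above with an explicit dual vector. Both bounds produce the same noise term $\mathbb ET$.

*Step 3: the lower bound.* Let $u=v+s/3\in\mathcal F$. On $\Omega$, evaluation at any point of $\mathsf X$ is the inner product with a vector of norm at most $\sqrt h$ in the range of $\Pi$. Apply Lemma 1 with $p=(K+2)\log n$, Markov's inequality, and a union bound over $\mathsf X_0$. This gives $\|u\|_\infty\le\lambda$ except with probability $n^{-2}$.

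Put $a=(1-\lambda)f_Q$. When $\|u\|_\infty\le\lambda$, we have $a+u\in\mathcal F_B$. Hence $\mathbb EW\ge\mathbb ES(a+u)-1$. Since $\mathbb Eu=0$ and $\mathbb Eu_i^3=O(h^2)$, Lemma 3 gives
$$
\mathbb ES(a+u)\ge\sum_i\big(r_ia_i-A(a_i)\big)+\mathbb E\Big[\langle v,u\rangle-\tfrac12|u|^2+\sum_i\Big(\frac{u_i^4}{12}-\frac{u_i^6}{45}\Big)\Big]-C\sum_i(ha_i^2+h^2|a_i|+h^4).
$$
To evaluate the middle term, use three facts:

- $\langle v,u\rangle-|u|^2/2=|v|^2/2-|s|^2/18$;
- up to $O(h^4)$ in $L_1$, $u_i^4=v_i^4+\frac43v_i^3s_i$ and $u_i^6=v_i^6$;
- $\mathbb E\langle v^3,s\rangle=\mathbb E\langle y,s\rangle=\mathbb E|s|^2$.

So the middle term is $\mathbb ET+O(Nh^4)$, and
$$
\mathbb EW\ge\sum_i\big(r_ia_i-A(a_i)\big)+\mathbb ET-C\sum_i(ha_i^2+h^2|a_i|+h^4)-1.\tag{10}
$$

*Step 4: the upper bound.* Let $w=v-z/3$. Then $\Pi w=\Pi\xi$, so every $f\in\mathcal F_B$ satisfies
$$
S(f)=\sum_i\big\{(r_i+w_i)f(Z_i)-A(f(Z_i))\big\}\le\sum_iA_B^*(r_i+w_i),
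$$
where $A_B^*(x)=\max_{|f|\le B}\{xf-A(f)\}\le A^*(x)$. We expand the right side by Lemma 3, using $\mathbb Ew=0$ and $\mathbb Ew_i^3=O(h^2)$. The corresponding three facts are:

- $|w|^2=|v|^2+|z|^2/9$;
- up to $O(h^4)$ in $L_1$, $w_i^4=v_i^4-\frac43v_i^3z_i$ and $w_i^6=v_i^6$;
- $\mathbb E\langle v^3,z\rangle=\mathbb E|z|^2=\sum_i\mathbb Ev_i^6-\mathbb E|s|^2+O(Nh^4)$.

Since $\frac1{30}-\frac1{18}=-\frac1{45}$, they give $\mathbb E\sum_i(w_i^2/2+w_i^4/12+w_i^6/30)=\mathbb ET+O(Nh^4)$. Therefore
$$
\mathbb EW\le\sum_iA^*(r_i)+\mathbb ET+C\sum_i(hr_i^2+h^2|r_i|+h^4).\tag{11}
$$
By Lemma 2(b), with $\Theta$ as defined before that lemma,
$$
\mathbb ET=\eta/2+\Theta(\Pi)+O(h|r|^2+Nh^4).\tag{12}
$$

*Step 5: removing the dependence on $Q$.* Couple each $Z_i$ maximally with a variable $Z_i^0\sim P$. Define $\Omega^0$ and $\Pi^0$ from the sample $(Z_i^0)$; again $\Omega^0$ has probability at least $1-n^{-2}$. Let $I=\{i:Z_i=Z_i^0\}$ and $k=N-|I|$. By (5), $\mathbb Ek\le N\sqrt J$.

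Work on $\Omega\cap\Omega^0$. The terms of $\Theta(\Pi)$ and $\Theta(\Pi^0)$ with an index outside $I$ sum to $O(kh^2)$. Let $\Pi^I$ be the projection in $\mathbb R^I$ onto $\{(f(Z_i))_{i\in I}:f\in\mathcal F\}$. The submatrix $\Pi_{II}$ is a positive semidefinite contraction whose range lies in this subspace. Hence
$$
\Pi^I-\Pi_{II}\succeq0,\qquad\operatorname{tr}(\Pi^I-\Pi_{II})\le\eta-(\eta-kh)=kh.
$$
The same holds for $\Pi^0_{II}$, with the same $\Pi^I$. Lemma 2(a) now gives $|\Theta(\Pi)-\Theta(\Pi^0)|\lesssim kh^2$.

Define $b$ by $Nb=\eta/2+\mathbb E[\Theta(\Pi^0)\mathbb 1_{\Omega^0}]$. It does not depend on $Q$, and $b=\eta/(4n)+O(h^2)$.

Integrate (10)–(12) over the pooled sample. The complements of $\Omega$ and $\Omega^0$ contribute $O(1)$. By concavity, $\Lambda_Q(a)\ge(1-\lambda)J_{\mathcal F}(Q)$. Using (5), we obtain
$$
J_{\mathcal F}(Q)-C\mathcal E_0\le\mathbb EW/N-b\le J+C\mathcal E_0,\qquad\mathcal E_0=\lambda J+h^2\sqrt J+h^4+1/n.
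$$
Together with (8), this proves the proposition. ∎

### A.2. Proof of Proposition 2

Let $\nu=P\wedge Q$, $\alpha=Q-\nu$ and $\alpha'=P-\nu$. The measures $\alpha$ and $\alpha'$ have the same mass $\tau\le\sqrt{2J}$. Couple each fake point maximally with a point of law $P$, independently of the data. The two empirical measures are
$$
Q_m=\nu_m+\alpha_m,\qquad P_m'=\nu_m+\alpha_m',
$$
where $\nu_m$ collects the pairs that agree. The means of $\nu_m,\alpha_m,\alpha_m'$ are $\nu,\alpha,\alpha'$. We compute $S_P$ and $V(P)$ from $P_m'$.

Let $p,q$ be the densities of $P,Q$ with respect to $M$, and put $\theta=(q/p-1)\mathbb 1\{q\le2p\}$. By (5), $\|\theta\|^2\lesssim J$ and $Q(q>2p)\lesssim J$. So for $\varphi\in\mathcal F_{2B}$,
$$
Q\varphi^2\le2\|\varphi\|^2+CJ,\qquad\int|\varphi|\,d|Q-P|\lesssim\sqrt J\|\varphi\|+J.\tag{13}
$$
Let $\epsilon\ge\lambda$ be a small constant, to be fixed in Step 4. Until then, constants do not depend on it. Put $\kappa=t/n+\lambda^4+\tau\lambda^2$.

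*Step 1: a discriminator that absorbs the shared noise.* Define
$$
\mathcal C=\{u\in\mathcal F_\lambda:|P(\theta u)|\le2\|\theta\|/\sqrt n\},\qquad\pi(\varphi)=\max_{u\in\mathcal C}P(u\varphi).
$$
Let $u_0\in\mathcal F$ satisfy $P(u_0\varphi)=(P_n-P)\varphi$ for all $\varphi\in\mathcal F$. Then $u_0(x)=(P_n-P)k_x$, where $k_x$ is the reproducing kernel of $(\mathcal F,\|\cdot\|)$. By (2), both $\|k_x\|^2$ and $\|k_x\|_\infty$ are at most $K\eta$.

Bernstein's inequality on $\mathsf X_0$ gives $\|u_0\|_\infty\le\lambda$ with probability at least $3/4$. The variable $P(\theta u_0)$ is centered with variance at most $\|\theta\|^2/n$. Hence $u_0\in\mathcal C$ with probability at least $1/2$, and Lemma 4 applies to $P_n-P$ with this $\pi$.

The expression $(P_n-P)\varphi-P(u\varphi)-\epsilon(P_n+P)\varphi^2$ is concave in $\varphi$ and affine in $u$. By Lemma 4, the minimax theorem and the symmetry of $\mathcal F_{2B}$, there is $u_1\in\mathcal C$, depending only on the data, such that with high probability
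$$
|(P_n-P)\varphi-P(u_1\varphi)|\le\epsilon(P_n+P)\varphi^2+Ct/(\epsilon n)\qquad\text{for all }\varphi\in\mathcal F_{2B}.
$$
Since $\nu\le P$ and $m\ge n$, the same argument applies to $\nu_m-\nu$. For this purpose, send the disagreeing points to an extra state where all functions vanish. We obtain $u_2\in\mathcal C$, depending only on $\nu_m$. Put $u=(u_1-u_2)/2\in\mathcal C$. Then
$$
|(P_n-P)\varphi-(\nu_m-\nu)\varphi-2P(u\varphi)|\le\epsilon(P_n+\nu_m+2P)\varphi^2+C\kappa/\epsilon.\tag{14}
$$

The functional $\alpha_m-\alpha$ on $(\mathcal F,\|\cdot\|)$ has expected squared norm at most $\tau K\eta/m\le\tau h/2$. So Lemma 4 applies to it with $\pi(\varphi)=\sqrt{\tau h}\|\varphi\|$. With high probability,
$$
|(\alpha_m-\alpha)\varphi|\le\epsilon(\alpha_m+\alpha+P)\varphi^2+C\kappa/\epsilon\qquad\text{for all }\varphi\in\mathcal F_{2B}.\tag{15}
$$
The same holds for $\alpha_m'-\alpha'$.

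*Step 2: expansion around $u$.* Put
$$
\psi=A(u+\varphi)-A(u)-A(\varphi)=\int_0^u\!\!\int_0^\varphi A''(x+x')\,dx'\,dx.
$$
Then $|\psi|\le\lambda|\varphi|$ and $|\psi-u\varphi|\le2|u\varphi|(u^2+\varphi^2)$. By (13),
$$
|(P+Q)\psi-2P(u\varphi)|\lesssim\lambda(\|\varphi\|^2+J+\lambda^4).\tag{16}
$$

Every bounded variable $U$ satisfies $\mathbb E\exp\{s(U-\mathbb EU)-s^2(U^2+\mathbb EU^2)\}\le1$ for all real $s$. To see this, take an independent copy $U'$, apply $\cosh x\le e^{x^2/2}$ to the symmetric variable $s(U-U')$, and use Jensen's inequality in $U'$.

Apply this with $s=\pm\epsilon/\lambda^2$ to $\psi$, for each pair $(u,\varphi)$ in a uniform $1/n$-net of $\mathcal F_\lambda\times\mathcal F_{2B}$. The net has at most $e^{C\eta\log n}$ elements. With high probability, for all pairs and for each of the empirical measures $\mu_k\in\{P_n,Q_m,P_m'\}$,
$$
|(\mu_k-\mu)\psi|\le\epsilon(\mu_k+\mu)\varphi^2+C\kappa/\epsilon.\tag{17}
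$$

Now $S_Q(u+\varphi)-S_Q(u)=(P_n-Q_m)\varphi-(P_n+Q_m)(A(\varphi)+\psi)$. Combining (13)–(17), we get for all $\varphi\in\mathcal F_{2B}$
$$
S_Q(u+\varphi)-S_Q(u)=(P-Q)\varphi-(P_n+Q_m)A(\varphi)+O\big(\epsilon(P_n+Q_m+P)\varphi^2+\epsilon J+\kappa/\epsilon\big).\tag{18}
$$
The same formula holds with $(Q,Q_m,J)$ replaced by $(P,P_m',0)$, with the same $u$ and $\kappa$.

*Step 3: the two maxima.* Apply (T2) to the functions $\varphi^2/(P\varphi^2+Lt/n)$, $\varphi\in\mathcal F_{2B}$. By (T3), the expected supremum is at most $1/8$. The uniform bound and the second moments are at most $4B^2n/(Lt)$. So for a large constant $L$, with high probability,
$$
P\varphi^2\le2P_n\varphi^2+Lt/n\qquad\text{for all }\varphi\in\mathcal F_{2B}.
$$
Since $A(\varphi)\ge c\varphi^2$, for small $\epsilon$ the right side of (18) is at most $C\sqrt J\|\varphi\|-c\|\varphi\|^2+CJ+C\kappa/\epsilon$. Therefore
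$$
2V(Q)\le S_Q(u)+CJ+C\kappa/\epsilon,\qquad S_P(u)\le2V(P)\le S_P(u)+C\kappa/\epsilon.\tag{19}
$$

Next take $\varphi=f_Q/2$ in (18). Then $u+\varphi\in\mathcal F_B$, and $2\Lambda_Q(\varphi)\ge J_{\mathcal F}(Q)$ by concavity. Bernstein's inequality for this fixed function, together with (5), gives with high probability
$$
2V(Q)\ge S_Q(u)+J_{\mathcal F}(Q)-C\epsilon J-C\kappa/\epsilon.\tag{20}
$$

*Step 4: comparison at $u$.* Put $\chi=u+A(u)$, so that $\|\chi\|_\infty\le2\lambda$ and $S_P(u)-S_Q(u)=(\alpha_m-\alpha_m')\chi$. This vanishes if $\tau=0$, so assume $\tau>0$.

Condition on the data, on the set of disagreeing pairs, and on the agreeing points. Then $u$ is fixed. The disagreeing pairs are i.i.d. with marginals $\alpha/\tau$ and $\alpha'/\tau$. Apply Hoeffding's inequality to them, and Bernstein's inequality to their number, which is $\mathrm{Bin}(m,\tau)$. With high probability,
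$$
|(\alpha_m-\alpha_m')\chi-(Q-P)\chi|\lesssim\lambda\sqrt{\tau t/m}+t/m\lesssim\kappa.
$$
Since $u\in\mathcal C$, we also have $|(Q-P)\chi|\lesssim\sqrt{J/n}+\lambda J+\tau\lambda^2$. Thus $|S_Q(u)-S_P(u)|\lesssim\epsilon J+\kappa/\epsilon$.

Note that $\tau\lambda^2/\epsilon\le\epsilon J+\lambda^4/\epsilon^3$. Fix $\epsilon$ small enough. Then (19) and (20) give
$$
\tfrac12J_{\mathcal F}(Q)-\tfrac14J-C(t/n+\lambda^4)\le V(Q)-V(P)\le C(J+t/n+\lambda^4).\tag{21}
$$

*Step 5: the fake-sample noise.* Let $\rho^2=L(\eta+t)/n$ and $\mathcal B=\{f\in\mathcal F_B:\|f\|\le\rho\}$. Apply the argument of Step 1 of Appendix A.1 to $P_n$ and $P_m'$ separately. With high probability,
$$
V(P)=\tfrac12\sup_{\mathcal B}S_P\qquad\text{and}\qquad\sup_{\mathcal B}P_nf^2\lesssim\rho^2.
$$
Define $b(X)=\frac12\mathbb E[\sup_{\mathcal B}S_P\mid X_1,\dots,X_n]$. It does not depend on $Q$.

Given the data, $mS_P(f)$ is the sum of the function $-f-A(f)+P_n(f-A(f))$ over $m$ i.i.d. points. On the event $\sup_{\mathcal B}P_nf^2\lesssim\rho^2$, (T1) applies conditionally with $v\lesssim m\rho^2$. With high probability,
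$$
|V(P)-b(X)|\lesssim\rho\sqrt{t/m}+t/m\lesssim\sqrt{t\eta/(nm)}+t/n.
$$
Together with (21), this proves the proposition. ∎

### A.3. Auxiliary results

In Lemmas 1 and 2, $\Pi$ is an orthogonal projection in $\mathbb R^N$ of rank $\eta$ with $\Pi_{ii}\le h\le1$. The $\sigma_i$ are independent signs with means $r_i$, and $\xi,v,y,s,T$ are as in (9). Put $\Sigma=\operatorname{Cov}v=\Pi\operatorname{diag}(1-r_i^2)\Pi$.

We have $|\Pi_{ij}|\le h$ and $\sum_j\Pi_{ij}^2\le h$. Bounding row sums shows that the entrywise power $\Pi^{\circ k}$ has operator norm at most $h^{k-1}$ for $k\ge2$. This also holds for $k=1$.

**Lemma 1.** *For $a\in\mathbb R^N$ and $p\ge2$,*
$$
\|\langle a,v\rangle\|_{L_p}\lesssim\sqrt p\,|a|,\qquad\|\langle a,y\rangle\|_{L_p}\lesssim p^{3/2}h|a|,\qquad|\mathbb Ev_i^3|\lesssim h^2.
$$

*Proof.* The first bound follows from Hoeffding's inequality. The third follows from $\mathbb Ev_i^3=\sum_k\Pi_{ik}^3\mathbb E\xi_k^3$.

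For the second, write $\langle a,v^3\rangle=\sum_{j,k,l}a_{jkl}\xi_j\xi_k\xi_l$ with $a_{jkl}=\sum_ia_i\Pi_{ij}\Pi_{ik}\Pi_{il}$. Then
$$
\sum_{j,k,l}a_{jkl}^2=a^\top\Pi^{\circ3}a\le h^2|a|^2.
$$
Using $\xi_k^2=1-r_k^2-2r_k\xi_k$, rewrite $\langle a,y\rangle$ as a multilinear polynomial $F(\xi)$ without constant term. Its coefficients of degrees two and three have Euclidean norm $O(h|a|)$. The coefficient of $\xi_l$ is
$$
3\sum_ka_{kkl}(1-r_k^2)+O(|a_{lll}|)=3\sum_i\Pi_{li}\Sigma_{ii}a_i+O(|a_{lll}|).
$$
These coefficients also have Euclidean norm $O(h|a|)$.

Given $\xi$, draw independent signs $\zeta_i$ with means $\xi_i/2$. Unconditionally they are independent and fair, and $F(\xi)=\mathbb E[F(2\zeta)\mid\xi]$. Jensen's inequality and Bonami's hypercontractive inequality give
$$
\|F(\xi)\|_{L_p}\le(p-1)^{3/2}\|F(2\zeta)\|_{L_2}\lesssim p^{3/2}h|a|.\qquad∎
$$

Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[0,1]$ and diagonal entries at most $h$. Define
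$$
\Theta(U)=\frac14\sum_iU_{ii}^2-\frac13\sum_iU_{ii}^3+\frac12\sum_{i,j}U_{ij}^2U_{ii}U_{jj}+\frac16\sum_{i,j}U_{ij}^4.
$$

**Lemma 2.** *(a) If $U,U'\in\mathcal S$ and $U-U'=E-E'$ with $E,E'\succeq0$, then $|\Theta(U)-\Theta(U')|\lesssim h\operatorname{tr}(E+E')$.*

*(b) $\mathbb ET=\eta/2+\Theta(\Pi)+O(h|r|^2+Nh^4)$.*

*Proof.* (a) Regard each of the four sums as a multilinear form in its factors. Put $E\succeq0$ in one slot and elements of $\mathcal S$ in the others. We claim that the value is at most $h\operatorname{tr}E$ in modulus.

Elements of $\mathcal S$ have entries bounded by $h$ and rows of squared norm at most $h$. This proves the claim when $E$ is in a diagonal slot. Otherwise the value is $\operatorname{tr}(EG)$ for a matrix $G$ of operator norm at most $h^2$. For the third sum, $G$ is an element of $\mathcal S$ multiplied on both sides by diagonal matrices of norm at most $h$. For the fourth, $G$ is symmetric with absolute row sums at most $h^2$. The claim follows. Replacing one factor at a time proves (a).

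(b) The matrix $\Pi-\Sigma$ is positive semidefinite with trace at most $h|r|^2$. The fourth cumulant of $\xi_k$ is $-2+O(r_k^2)$. The moment–cumulant formula gives
$$
\sum_i\mathbb Ev_i^4=3\sum_i\Sigma_{ii}^2-2\sum_{i,j}\Pi_{ij}^4+O(h^3|r|^2),\qquad\mathbb Ev_i^6=15\Sigma_{ii}^3+O(h^4).
$$

For $a,b\ge1$, let $\kappa_{ab}(i,j)$ be the joint cumulant of $a$ copies of $v_i$ and $b$ copies of $v_j$. The matrix $\kappa_{ab}$ equals $\Pi^{\circ a}D\,\Pi^{\circ b}$ for a bounded diagonal matrix $D$. So its entries are $O(h^{a+b-1})$ and its rows have norm $O(h^{a+b-3/2})$. We have
$$
\operatorname{Cov}(v_i^3,v_j^3)=9\Sigma_{ii}\Sigma_{jj}\Sigma_{ij}+6\Sigma_{ij}^3+\big[9\kappa_{21}\kappa_{12}+3\kappa_{31}\Sigma_{jj}+3\kappa_{13}\Sigma_{ii}+9\kappa_{22}\Sigma_{ij}+\kappa_{33}\big],
$$
with the cumulants evaluated at $(i,j)$. The rows of the bracket have norm $O(h^{7/2})$, and the rows of $\Pi$ have norm at most $h^{1/2}$. Hence
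$$
\mathbb E|s|^2=\sum_{i,j}\Pi_{ij}\operatorname{Cov}(v_i^3,v_j^3)=\sum_{i,j}\Pi_{ij}\big(9\Sigma_{ii}\Sigma_{jj}\Sigma_{ij}+6\Sigma_{ij}^3\big)+O(Nh^4).
$$
Substitute these formulas and $\mathbb E|v|^2=\eta+O(h|r|^2)$ into (9). By the claim in (a), replacing $\Sigma$ by $\Pi$ costs $O(h^2|r|^2)$. The coefficient of $\sum_{i,j}\Pi_{ij}^4$ is then $-\frac16+\frac13=\frac16$, and (b) follows. ∎

**Lemma 3.** *For $|a|\le B$, $|r|\le1$ and all real $x$,*
$$
A(a+x)\le A(a)+A'(a)x+\frac{x^2}2-\frac{x^4}{12}+\frac{x^6}{45}-\frac{ax^3}3+C(a^2x^2+x^8),
$$
$$
A_B^*(r+x)\le A_B^*(r)+(A_B^*)'(r)x+\frac{x^2}2+\frac{x^4}{12}+\frac{x^6}{30}+\frac{rx^3}3+C(r^2x^2+x^8).
$$

*Proof.* Insert $A''(a+z)=A''(z)+aA'''(z)+O(a^2)$ into Taylor's formula with integral remainder. This gives
$$
A(a+x)-A(a)-A'(a)x=A(x)+a\big(A'(x)-x\big)+O(a^2x^2).
$$
Expand $A$ and $A'$ at zero, and use $|a||x|^5\le a^2x^2+x^8$. This proves the first inequality.

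The function $A_B^*$ equals $A^*$ on $[-\tanh1,\tanh1]$. So the same argument proves the second inequality when $|r|,|x|\le1/3$. In the remaining case, $x^2+|x|^3\lesssim r^2x^2+x^8$. The inequality then holds because $(A_B^*)'$ is Lipschitz with constant $\cosh^2B$. ∎

The last lemma uses a self-bounding argument for offset processes, as in Kanade et al. [2024].

**Lemma 4.** *Let $\pi$ be a seminorm on $\mathcal F$. Suppose that, with probability at least $1/2$, $(\mu_k-\mu)\varphi\le\pi(\varphi)$ for all $\varphi\in\mathcal F$. Then for $\epsilon\in(0,1]$, with high probability,*
$$
(\mu_k-\mu)\varphi\le\pi(\varphi)+\epsilon(\mu_k+\mu)\varphi^2+\frac{Ct}{\epsilon k}\qquad\text{for all }\varphi\in\mathcal F_{2B}.
$$

*Proof.* Let
$$
F=k\max_{\varphi\in\mathcal F_{2B}}\big\{(\mu_k-\mu)\varphi-\pi(\varphi)-\epsilon(\mu_k+\mu)\varphi^2\big\}\ge0,
$$
and let $\varphi$ attain the maximum. Optimality along the segment from $0$ to $\varphi$ shows that $(\mu_k-\mu)\varphi-\pi(\varphi)\ge2\epsilon(\mu_k+\mu)\varphi^2$. Hence $\epsilon k(\mu_k+\mu)\varphi^2\le F$.

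Replacing $Z_i$ by $Z_i'$ lowers $F$ by at most $(1+2B)(|\varphi(Z_i)|+|\varphi(Z_i')|)$. So the hypothesis of (T4) holds with $a=2(1+2B)^2/\epsilon$. The Efron–Stein inequality gives $\operatorname{Var}F\le a\,\mathbb EF$.

Since $F=0$ with probability at least $1/2$, we also have $\operatorname{Var}F\ge(\mathbb EF)^2/2$. Thus $\mathbb EF\le2a$, and (T4) completes the proof. ∎
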